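\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Disc}{\mathbb{D}}
\newcommand{\Circ}{\mathbb{T}}
\newcommand{\curl}{\mathop{\mathbf{curl}}\nolimits}
\newcommand{\di}{\mathop{\mathrm{div}}\nolimits}
\newcommand{\re}{\mathop{\mathrm{Re}}\nolimits}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bvarphi}{\boldsymbol{\varphi}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calK}{\mathcal{K}}

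\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Converses to Earnshaw's theorem for a subdomain moving under the Kelvin force}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}\quad
We ask which motions of a subdomain can be produced exactly by the Kelvin (magnetic)
force, so that the particles filling the subdomain initially fill it at all later times.
By Earnshaw's theorem the volume must grow whenever the boundary moves. We prove the
converse, for smooth motions whose volume has a positive derivative, in two cases: simply
connected planar domains, and three dimensional domains that are strongly convex in one
direction. The field satisfies the Maxwell equations inside the moving domain. In three
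dimensions it can be chosen Lipschitz in time. In the plane it is bounded and measurable
in time, and an example shows that it cannot always be continuous. Domains with a cavity
are subject to a second obstruction. For any smooth moving domain with connected boundary,
we compute the limit of the least error with which increasingly dense arrays of radial
dipoles, with unconstrained intensities, reproduce the normal velocity.

\medskip
\noindent\textbf{AMS subject classification}\quad 35J65, 35R37, 31B20, 93B05, 78A30

\section{Introduction}

Magnetic drug targeting relies on external magnets to carry a cloud of nanoparticles to a
chosen site. A particle whose magnetization is proportional to the field $\bH$ feels the
Kelvin force. In a viscous medium at rest, and in suitable units, it moves with velocity
\begin{equation}\label{eq:force}
\bF=\nabla|\bH|^2,\qquad\mbox{where}\quad \curl\bH=\boldsymbol{0},\quad \di\bH=0 .
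\end{equation}
Antil, Nochetto and Venegas \cite{ANV1} prescribe a moving target subdomain $D_t$ and tune
the intensities of fixed dipoles so that $\bF$ is close in $\rL^2(D_t)$ to a given vector
field. In their computations most of the drug then stays in $D_t$. Their sequel \cite{ANV2}
asks how to steer a concentration with the least spreading and treats this question by
optimization. It also recalls the basic obstruction, a form of Earnshaw's theorem \cite{E}:
since $\di\bF=2|\nabla\bH|^2\ge0$, a cloud can never lose volume.

The aim of this paper is to decide whether there is any other obstruction:
\emph{if the volume of $D_t$ grows, is there a magnetic field whose Kelvin force carries
$D_0$ exactly onto $D_t$ for all $t$?} Matching a velocity throughout $D_t$ is an
overdetermined problem, but the motion of the set depends only on the normal velocity $V$ of
its boundary. At each time we therefore have to solve
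\begin{equation}\label{eq:bvp}
\curl\bH=\boldsymbol{0},\quad \di\bH=0\quad\mbox{in }D,\qquad\quad
\partial_n|\bH|^2=V\quad\mbox{on }\partial D,
\end{equation}
knowing only that $\int_{\partial D}V>0$. Problem \eqref{eq:bvp} is homogeneous of degree
two, so nothing is gained by taking $V$ small. We are not aware of an earlier study of it.

Two neighboring problems have been studied. Glass and Horsin \cite{GH1,GH2} prescribe
approximately the motion of a set of particles in a perfect fluid. They use velocities that
are gradients of harmonic functions, so their counterpart of \eqref{eq:bvp} is the linear
Neumann problem. We borrow their use of Runge approximation to move the sources away from
the set. The Backus problem \cite{B} prescribes $|\bH|$ on the boundary. In three dimensions
it shares with \eqref{eq:bvp} the main difficulty: the linearization is an oblique
derivative problem that loses derivatives where $\bH$ is tangent to $\partial D$. Kan,
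Magnanini and Onodera \cite{KMO} solve the Backus problem in a ball, near a uniform field,
under symmetry assumptions that remove this loss. The data in \eqref{eq:bvp} have no symmetry.

In Section~\ref{s:exact} we show that a cavity in $D$ does create a second obstruction, and
we then answer the question affirmatively in two cases. Section~\ref{s:2d} covers all smooth
simply connected planar domains, with a field that is bounded and measurable in time. There
Earnshaw's inequality turns out to be the sign condition of Kazdan and Warner \cite{KW} for
a Liouville equation on the circle. Section~\ref{s:3d} contains the main result. It covers
smooth three dimensional domains that are strongly convex in one direction, such as convex
bodies of positive curvature and tori of revolution, with a field that is Lipschitz in time.
These exact fields satisfy the Maxwell equations in $D_t$ only. In Section~\ref{s:dipoles} we
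return to the radial dipoles of \cite{ANV1}. For any smooth moving domain with connected
boundary, and without bounds on the intensities, we find the limit of the least tracking
error as the array becomes dense. Section~\ref{s:examples} presents examples, among them a
smooth expanding planar motion that no field continuous in time can produce, and an
application to drug confinement. We leave open the exact solvability of \eqref{eq:bvp} on
the remaining three dimensional domains with connected boundary. For those we prove only
approximate solvability.

\section{Exact transport}\label{s:exact}

A \emph{domain} is a bounded connected open set $D\subset\R^d$, $d=2,3$, with $C^\infty$
boundary and outer unit normal $\bn$. A \emph{magnetic field} on $D$ is a vector field
$\bH\in C^1(\overline D)$ with zero curl and zero divergence. A \emph{moving domain} is a
family $D_t=\bX(t,\hD)$, $t\in[0,T]$, where $\hD$ is a domain and $\bX(t,\cdot)$ is a smooth
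family of diffeomorphisms of $\R^d$. Its normal velocity is
$V_t=(\partial_t\bX\circ\bX^{-1})\cdot\bn$, so that $d_t|D_t|=\int_{\partial D_t}V_t$.
We say that magnetic fields $\bH(t)$ on $D_t$ \emph{transport $D_t$ exactly} if
\begin{equation}\label{eq:exact}
\partial_n|\bH(t)|^2=V_t\quad\mbox{on }\partial D_t\qquad\forall t\in[0,T].
\end{equation}
To explain the name, let a velocity $\bv_t$ be measurable in $t$, bounded in
$C^1(\overline{D_t})$, and satisfy $\bv_t\cdot\bn=V_t$. In the reference coordinates the
particles follow a Lipschitz field tangent to $\partial\hD$. Hence the flow of $\bv_t$ is a
bi-Lipschitz map of $D_0$ onto $D_t$.

We begin with the necessary conditions. The first of them is classical.

\begin{lemma}[obstructions]\label{lem:obstruction}
Every magnetic field on a domain $D$ satisfies
\begin{equation}\label{eq:earnshaw}
\int_{\partial D}\partial_n|\bH|^2=2\int_D|\nabla\bH|^2 .
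\end{equation}
Moreover, there is $C=C(D)$ such that for every connected component $\Gamma$ of $\partial D$
\begin{equation}\label{eq:cavity}
\Big|\int_\Gamma\partial_n|\bH|^2\Big|\le C\int_{\partial D}\partial_n|\bH|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The components of $\bH$ are harmonic, so $\Delta|\bH|^2=2|\nabla\bH|^2$, which gives
\eqref{eq:earnshaw}. Let $\phi$ be smooth, equal to $1$ near $\Gamma$ and to $0$ near the
rest of $\partial D$. Write $\bH=\bh+\bK$, where $\bh$ is the mean of $\bH$. Since
$\curl\bK=\boldsymbol{0}$, we have $\nabla|\bH|^2=2(\bh\cdot\nabla)\bK+\nabla|\bK|^2$, whence
\[
\int_\Gamma\partial_n|\bH|^2=\int_D\Big(2\phi|\nabla\bH|^2+\nabla\phi\cdot\nabla|\bK|^2
-2\bK\cdot\nabla(\bh\cdot\nabla\phi)\Big).
\]
The last term integrates to zero because $\di\bK=0$ and $\bh\cdot\nabla\phi$ has compact
support in $D$. By the Poincar\'e inequality the other two contribute at most
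$C\|\nabla\bH\|^2_{\rL^2(D)}$ in absolute value.
\end{proof}

By \eqref{eq:earnshaw}, exact transport requires at each time that either $d_t|D_t|>0$ or
$V_t\equiv0$. If $\partial D$ is disconnected, then \eqref{eq:cavity} excludes data with
$\int_\Gamma V=1$ and $\int_{\partial D}V$ small and positive, and even prevents their
approximation in $\rL^1(\partial D)$. From now on we consider connected boundaries.

\subsection{Problem 1: Two dimensions}\label{s:2d}

\begin{theorem}[Problem 1: exact transport]\label{thm:2d}
Let $d=2$.
\begin{enumerate}[(a)]
\item If $D$ is a simply connected domain and $V\in C^\infty(\partial D)$ has positive
integral, then \eqref{eq:bvp} has a solution $\bH\in C^\infty(\overline D)$.
\item Every simply connected moving domain with $d_t|D_t|>0$ on $[0,T]$ is transported exactly
by fields $\bH(t)$ that are measurable in $t$ and bounded in $C^k(\overline{D_t})$ for every $k$.
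\end{enumerate}
\end{theorem}

We reduce the problem to a nonlocal Liouville equation, similar to the one studied in
\cite{DMR}. Step~2 below adapts to the circle the variational argument of \cite{KW} for the torus.

\begin{proof}
We divide the argument into four steps.
\begin{enumerate}[1.-]
\item \textit{Reduction to the circle:}
A field $\bH$ is magnetic if and only if $G=H_1-iH_2$ is holomorphic. A conformal map $\Phi$
of the unit disc $\Disc$ onto $D$ extends to a diffeomorphism of the closures. Replacing $G$
by $G\circ\Phi$, we have to solve $\partial_r|G|^2=W$ on $\Circ=\partial\Disc$, where
$W=|\Phi'|\,V\circ\Phi$ has positive integral.

We identify a real function $w$ on $\Circ$ with its harmonic extension and denote by
$\widetilde w$ the conjugate function that vanishes at the origin. Set $\Lambda w=\partial_rw$
and $E(w)=\int_\Disc|\nabla w|^2$. For $m\in\{0,1\}$, the function
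$G(\zeta)=\zeta^m e^{(w+i\widetilde w)/2}$ is a solution if
\begin{equation}\label{eq:liouville}
\Lambda w+2m=We^{-w}\quad\mbox{on }\Circ .
\end{equation}
The Lebedev--Milin inequality (see \cite{OPS}) reads
$\log\frac1{2\pi}\int_\Circ e^w\le\frac1{2\pi}\int_\Circ w+\frac1{4\pi}E(w)$. Together with
Rellich's theorem, it shows that $w\mapsto e^{-w}$ is a $C^1$ map from $\rH^{1/2}(\Circ)$ to
$\rL^2(\Circ)$ that turns weak into strong convergence. A solution $w\in\rH^{1/2}$ of
\eqref{eq:liouville} thus belongs to $\rH^1$. If $w\in\rH^j$ with $j\ge1$, the equation gives
$w\in\rH^{j+1}$. Hence $w$ is smooth, with bounds that depend only on $\|w\|_{\rH^{1/2}}$ and
on the $C^k$ norms of $W$.

In steps 2 and 3 we solve \eqref{eq:liouville}. We also show that, with the same $m$, all
smooth data in a $C^1$-neighborhood of $W$ admit solutions with a common bound in $\rH^{1/2}$.

\item \textit{Data that change sign:}
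We take $m=0$. Let $\phi\ge0$ be smooth, nonzero and supported in $\{W<0\}$. The integral
$\int_\Circ We^{s\phi}$ is positive for $s=0$ and negative for large $s$. Therefore the set
\[
\Big\{w\in\rH^{1/2}(\Circ):\ \int_\Circ We^{-w}=0\Big\}
\]
contains $-s\phi$ for some $s>0$. This set is weakly sequentially closed, is invariant under
the addition of constants, and contains no constant. Hence $E$ attains its minimum on it at a
nonconstant $w$ of mean zero. There is a multiplier $\kappa$ with $\Lambda w=\kappa We^{-w}$,
and $w$ is smooth by step 1. Multiplying by $e^w$ we find
\[
\kappa\int_\Circ W=\int_\Disc e^w|\nabla w|^2>0 .
\]
The hypothesis $\int_\Circ W>0$ gives $\kappa>0$, so $w-\log\kappa$ solves \eqref{eq:liouville}.

Now let $W_j\to W$ uniformly, with minimizers $w_j$ of mean zero and multipliers $\kappa_j$.
The same $\phi$ shows that $E(w_j)$ is bounded. A subsequence of $w_j$ converges weakly to
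some $w_\infty$ with $\int_\Circ We^{-w_\infty}=0$, which is thus nonconstant. Both
$\Lambda w_j$ and $W_je^{-w_j}$ have nonzero weak limits, so along this subsequence $\kappa_j$
has a finite positive limit. This yields the common bound.

\item \textit{Nonnegative data:}
We take $m=1$ and minimize $I(w)=\frac12E(w)+2\int_\Circ w+\int_\Circ We^{-w}$. If $\mu$ is the
mean of $w$ with weight $W$, the Jensen and Poincar\'e inequalities give
\[
I(w)\ge\tfrac12E(w)-CE(w)^{1/2}+4\pi\mu+e^{-\mu}\int_\Circ W .
\]
So $I$ is coercive and has a minimizer $w$, which solves \eqref{eq:liouville}. The
linearization $\Lambda+We^{-w}:\rH^2(\Circ)\to\rH^1(\Circ)$ is Fredholm of index zero. It is
injective because $W\ge0$ and $W\not\equiv0$. The implicit function theorem provides bounded
solutions for all nearby data, whatever their sign. This proves (a).

\item \textit{Dependence on time:}
Fix $\widehat{\bx}\in\hD$ and normalize the conformal maps by $\Phi_t(0)=\bX(t,\widehat{\bx})$
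and $\Phi_t'(0)>0$. Then $\Phi_t$ and $W_t$ are continuous in $t$ in the $C^\infty$ topology.
By steps 2 and 3, $[0,T]$ is a finite union of closed intervals $J$, on each of which there
are $m$ and $C$ such that
\[
\big\{(t,w):\ t\in J,\ \|w\|_{\rH^{1/2}}\le C,\ \Lambda w+2m=W_te^{-w}\big\}
\]
projects onto $J$. By step 1 this set is compact in $J\times C^\infty(\Circ)$. It therefore
contains the graph of a Borel map $t\mapsto w_t$ \cite{KRN}, and (b) follows.\qedhere
\end{enumerate}
\end{proof}

\subsection{Problem 2: Three dimensions}\label{s:3d}

We write $\bx=(y,z)\in\R^2\times\R$. A moving domain is \emph{vertically convex} if there is a
smooth function $\rho$ on $[0,T]\times\R^3$ such that
\begin{equation}\label{eq:convex}
D_t=\{\rho_t<0\},\qquad \partial_z^2\rho_t>0,\qquad\mbox{where }\rho_t=\rho(t,\cdot).
\end{equation}
Up to a rotation, this is what we mean by strong convexity in one direction. It holds for
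convex bodies of positive Gauss curvature: take the squared gauge function about the
barycenter, minus one, and smooth it near the barycenter. It also holds for a solid torus
with vertical axis, with $\rho=z^2+(|y|-r_1)^2-r_2^2$ smoothed near $y=0$.

In three dimensions $\log|\bH|$ is not harmonic in general, and the previous proof breaks
down. We start instead from a strong uniform field and a transverse quadrupole, as in the
Ioffe--Pritchard trap \cite{P}. Let $q(y)=y_1y_2/\sqrt2$, so that $\Delta q=0$ and
$|\nabla^2q|=1$. For $a>0$ and a fixed smooth function $r$,
\begin{equation}\label{eq:ansatz}
\big|\eps^{-1}\be_3+\sqrt a\,\nabla q+\eps\nabla r\big|^2
=\eps^{-2}+a|\nabla q|^2+2\partial_zr+O(\eps).
\end{equation}
The quadrupole supplies the total flux $2a|D|$ required by \eqref{eq:earnshaw}, and the term
$2\partial_zr$ distributes this flux over the boundary. The task is to remove the error $O(\eps)$.

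\begin{theorem}[Problem 2: exact transport]\label{thm:3d}
Let $D_t\subset\R^3$ be a vertically convex moving domain and let $k\ge2$ be an integer. Let
$V_t$ be functions on $\partial D_t$, smooth in $(t,\bx)$, such that
\[
a_0(t):=\frac1{2|D_t|}\int_{\partial D_t}V_t>0\qquad\forall t\in[0,T].
\]
For every sufficiently small $\eps>0$ there are functions $u_t$, defined on a fixed
neighborhood of $\bigcup_t\overline{D_t}$, with
\[
\Delta u_t=0\quad\mbox{in }D_t,\qquad\partial_n|\nabla u_t|^2=V_t\quad\mbox{on }\partial D_t .
\]
The map $t\mapsto u_t$ is bounded in $C^{k+2}$ and Lipschitz in $C^k$, and
\begin{equation}\label{eq:expansion}
\big\|u_t-\eps^{-1}z-\sqrt{a_0(t)}\,q\big\|_{C^{k+1}(\overline{D_t})}\le C\eps .
\end{equation}
In particular, if $d_t|D_t|>0$ on $[0,T]$ and $V_t$ is the normal velocity, then
$\bH(t)=\nabla u_t$ transports $D_t$ exactly.
\end{theorem}

Taking $D_t$ and $V_t$ independent of $t$ solves \eqref{eq:bvp} for every smooth $V$ with
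positive integral.

To avoid the loss of derivatives we take $|\nabla u|^2$ as the main unknown and recover $u$
from an eikonal equation. Then $\Delta u$ obeys a transport equation along the field lines,
and we make it vanish at the point of each line where $\rho_t$ is smallest. Integration along
the field from a transversal surface through the tangency set is a classical device for the
linear oblique derivative problem \cite{EK}. Here both the field and the surface are unknown.

Let $S=\R^2\times[-L,L]$. We denote by $\|\cdot\|_j$ the $C^{j,1/2}$ norm on the set where a
function is defined. Besides the Schauder estimates \cite[Chapter 6]{GT} we use the elementary
bounds
\begin{equation}\label{eq:comp}
\|f\circ\phi\|_j\le C\|f\|_j,\qquad
\|f\circ\phi-f\circ\widetilde\phi\|_j\le C\|f\|_{j+1}\|\phi-\widetilde\phi\|_j .
\end{equation}
They hold on convex sets when $\nabla\phi$ and $\nabla\widetilde\phi$ are bounded in
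$C^{j-1,1/2}$, or in $\rL^\infty$ if $j=0$. Given a vector field $\bb$ on $S$ close to $\be_3$,
we parametrize its integral curves by their height:
\begin{equation}\label{eq:lines}
\partial_z\chi=(\bb/b_3)\circ\chi,\qquad\chi(y,0)=(y,0).
\end{equation}

\begin{lemma}[transport and eikonal equations]\label{lem:eikonal}
There are $\delta_0,C>0$, depending only on $k$ and $L$, with the following properties.
\begin{enumerate}[(a)]
\item If $\|\bb-\be_3\|_{k+1}\le\delta_0$, then $\chi$ is a diffeomorphism of $S$ with
$\|\chi-\mathrm{id}\|_{k+1}\le C\|\bb-\be_3\|_{k+1}$. Two such fields satisfy
$\|\chi-\widetilde\chi\|_{k-1}\le C\|\bb-\widetilde\bb\|_{k-1}$. Every $C^1$ solution of
$\bb\cdot\nabla r=f$ satisfies $\|r\|_k\le C(\|f\|_k+\|r(\cdot,0)\|_k)$.
\item If $\delta:=\|f\|_{k+2}+\|v_0\|_{k+2}\le\delta_0$, then the method of characteristics
yields a solution of
\[
\partial_zv+\tfrac12|\nabla v|^2=f\quad\mbox{in }S,\qquad v(\cdot,0)=v_0\quad\mbox{in }\R^2,
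\]
with $\|v\|_{k+2}\le C\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bounds for $\chi$ follow by differentiating \eqref{eq:lines} and applying Gronwall's lemma
and \eqref{eq:comp}. The map $\chi$ preserves $z$ and is close to the identity in $C^1$, so it
is invertible and $\chi^{-1}$ has the same regularity. The last assertion of (a) follows from
$\partial_z(r\circ\chi)=(f/b_3)\circ\chi$.

For (b) we solve $\partial_zv=K(y,z,\nabla_yv)$, where $K(y,z,\xi)=(1+2f-|\xi|^2)^{1/2}-1$.
The characteristic system is
\[
\partial_zY=\frac{\xi}{1+K},\qquad\partial_z\xi=\frac{\nabla_yf}{1+K},\qquad
(Y,\xi)|_{z=0}=(y,\nabla v_0(y)),
\]
with right-hand sides evaluated at $(Y,z,\xi)$. They are bounded in $C^{k+1,1/2}$ on
$\{|\xi|\le1/2\}$, and the solution stays in this region when $\delta$ is small. Hence
$(Y-y,\xi)$ is bounded in $C^{k+1,1/2}(S)$. Integrating the second equation and then the first
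improves this to $\|\xi\|_{k+1}+\|Y-y\|_{k+1}\le C\delta$. So $(y,z)\mapsto(Y,z)$ is a
diffeomorphism of $S$, and there is a solution $v$ with $\nabla_yv(Y,z)=\xi$
\cite[Section 3.2]{Ev}. Together with $\partial_zv=K$ this gives
$\|\nabla v\|_{k+1}\le C\delta$. Integration in $z$ bounds $v$ itself.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3d}]
We construct $u_t$ from the fixed point of a contraction.
\begin{enumerate}[1.-]
\item \textit{The unknowns:}
Choose an open disc $U$ and $L>1$ with $\overline{D_t}\subset U\times(1-L,L-1)$ for all $t$.
We add to $\rho$ a smooth convex function of $z$ that vanishes for $|z|\le L-1$ and is steep at
$z=\pm L$. This preserves \eqref{eq:convex} and ensures that $\pm\partial_z\rho_t(y,\pm L)>0$
for $y\in\overline U$. We also cut off $q$ outside $\overline U$, so that it has compact
support in $\R^2$.

Let $\calK$ be the set of triples $\omega=(a,p,g)$, with $a\in\R$, $p:S\to\R$ and
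$g:\R^2\to\R$, such that
\[
\tfrac12\min a_0\le a\le2\max a_0,\qquad\|p\|_{k+2}\le A_1,\qquad\|g\|_{k+2}\le A_2 .
\]
The numbers $A_1,A_2$ are fixed in step 4, and we always assume $\eps(A_1+A_2)\le1$. All
constants are independent of $\eps$, $t$ and $\omega$. Those denoted by $C_0$ are also
independent of $A_1$ and $A_2$.

Given $\omega\in\calK$, we apply Lemma~\ref{lem:eikonal}(b) with $f=\eps^2p$ and
$v_0=\eps\sqrt a\,q+\eps^2g$, and we set $w=v/\eps$. For small $\eps$ we obtain
\begin{equation}\label{eq:w}
\partial_zw=\eps\big(p-\tfrac12|\nabla w|^2\big),\qquad w(\cdot,0)=\sqrt a\,q+\eps g,
\qquad\|w\|_{k+2}\le C_0 .
\end{equation}
The function $u=\eps^{-1}z+w$ then satisfies
\begin{equation}\label{eq:modulus}
|\nabla u|^2=\eps^{-2}+2p\quad\mbox{in }S .
\end{equation}
Integrating \eqref{eq:w} we also get
\begin{equation}\label{eq:r}
w=\sqrt a\,q+\eps r,\qquad r=g+\int_0^z\big(p-\tfrac12|\nabla w|^2\big),\qquad\|r\|_{k+1}\le C .
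\end{equation}

\item \textit{The Laplacian along the field lines:}
Let $\bb=\be_3+\eps\nabla w$ and let $\chi$ be given by \eqref{eq:lines}, so that
$\|\chi-\mathrm{id}\|_{k+1}\le C_0\eps$. The Laplacian of the first equation in \eqref{eq:w} is
\[
\bb\cdot\nabla\Delta w=\eps\big(\Delta p-|\nabla^2w|^2\big).
\]
On $U\times\{0\}$ we have $\Delta_yw=\eps\Delta g$ and
$\partial_z^2w=\eps(\partial_zp-\nabla w\cdot\nabla\partial_zw)$. Consequently
\begin{equation}\label{eq:lap}
\Delta w(\chi(y,z))=\eps\big(\Delta g(y)+R(y,z)\big)\qquad\mbox{for }y\in U,
\end{equation}
where
\begin{equation}\label{eq:R}
R(y,z)=\big(\partial_zp-\nabla w\cdot\nabla\partial_zw\big)(y,0)
+\int_0^z\frac{\Delta p-|\nabla^2w|^2}{b_3}\big(\chi(y,s)\big)\,ds .
\end{equation}
Only two derivatives of $p$ and $w$ occur here, so $\|R\|_k\le C_0(1+A_1)$.

Let $\Theta=\partial_z(\rho_t\circ\chi)$ on $\overline U\times[-L,L]$. For small $\eps$ we have
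$\|\Theta\|_k\le C_0$, $\partial_z\Theta\ge1/C_0$ and $\pm\Theta(y,\pm L)>0$. Thus
$z\mapsto\rho_t(\chi(y,z))$ is strictly convex and has a unique minimum point $z_*(y)$, given
by $\Theta(y,z_*(y))=0$. The implicit function theorem yields $\|z_*\|_k\le C_0$ on $\overline U$.

\item \textit{The iteration map:}
We define $\omega^+=(a^+,p^+,g^+)$ by
\begin{gather}
a^+=a+\mu,\qquad\mu=a_0(t)-\frac1{|D_t|}\int_{D_t}|\nabla^2w|^2,\label{eq:aplus}\\
\Delta p^+=|\nabla^2w|^2+\mu\ \mbox{ in }D_t,\qquad
\partial_np^+=\tfrac12V_t\ \mbox{ on }\partial D_t,\qquad\int_{D_t}p^+=0,\label{eq:pplus}\\
\Delta g^+=-R(\cdot,z_*(\cdot))\ \mbox{ in }U,\qquad g^+=0\ \mbox{ on }\partial U.\label{eq:gplus}
\end{gather}
The value of $\mu$ is the one that makes the Neumann problem \eqref{eq:pplus} solvable. We
extend $g^+$ from $\overline U$ to $\R^2$, and $p^+\circ\bX(t,\cdot)$ from $\hD$ to $\R^3$, by
fixed linear extension operators. We take these bounded in both $C^{k,1/2}$ and
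$C^{k+2,1/2}$, with values supported in a fixed compact set. This defines $p^+$ on $S$.

\item \textit{Invariance of $\calK$:}
By \eqref{eq:w} and the Schauder estimates, $\|p^+\|_{k+2}\le C_0$. We take this constant as
$A_1$. By step 2, $\|g^+\|_{k+2}\le C_0(1+A_1)$. We take this number as $A_2$. Since
$|\nabla^2q|=1$ in $D_t$, inserting \eqref{eq:r} into \eqref{eq:aplus} cancels the term $a$:
\begin{equation}\label{eq:acancel}
a^+=a_0(t)-\frac\eps{|D_t|}\int_{D_t}\Big(2\sqrt a\,\nabla^2q:\nabla^2r+\eps|\nabla^2r|^2\Big).
\end{equation}
Hence $|a^+-a_0(t)|\le C\eps$, and $\omega^+\in\calK$ for small $\eps$.

\item \textit{Contraction in a weaker norm:}
Consider two pairs $(t,\omega)$ and $(\widetilde t,\widetilde\omega)$. We denote by $\delta$
the difference of corresponding quantities and put $N=|\delta a|+\|\delta p\|_k+\|\delta g\|_k$.
With $\overline w=\frac12(w+\widetilde w)$, equations \eqref{eq:w} and \eqref{eq:r} give
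\[
(\be_3+\eps\nabla\overline w)\cdot\nabla\delta r=\delta p-\delta(\sqrt a)\,\nabla\overline w\cdot\nabla q,
\qquad\delta r(\cdot,0)=\delta g .
\]
Lemma~\ref{lem:eikonal}(a) implies
\begin{equation}\label{eq:dw}
\|\delta r\|_k\le CN,\qquad\|\delta w\|_k+\|\delta\chi\|_{k-1}\le C(|\delta a|+\eps N).
\end{equation}
Subtracting the equations for $z_*$ and $\widetilde z_*$ we find
\[
\delta z_*\int_0^1\partial_z\Theta(y,\widetilde z_*+s\,\delta z_*)\,ds=-(\delta\Theta)(y,\widetilde z_*),
\]
so $\|\delta z_*\|_{k-2}\le C(\|\delta\chi\|_{k-1}+|\delta t|)$. From \eqref{eq:R} and
\eqref{eq:comp} we then obtain
\[
\big\|\delta[R(\cdot,z_*)]\big\|_{k-2}\le
C\big(\|\delta p\|_k+\|\delta w\|_k+\|\delta\chi\|_{k-1}+|\delta t|\big).
\]
Pulled back to $\hD$, \eqref{eq:pplus} is a uniquely solvable linear problem for the pair
$(p^+,\mu)$ whose coefficients are smooth in $t$. By \eqref{eq:comp} and the bounds for $w$ and
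$p^+$ in $C^{k+2,1/2}$, the two changes of variables contribute $O(|\delta t|)$. Hence
$\|\delta p^+\|_k\le C(\|\delta w\|_k+|\delta t|)$. Combining these estimates with
\eqref{eq:gplus}, \eqref{eq:acancel} and \eqref{eq:dw}, we arrive at the triangular system
\begin{align*}
|\delta a^+|&\le C(\eps N+|\delta t|),\\
\|\delta p^+\|_k&\le C(|\delta a|+\eps N+|\delta t|),\\
\|\delta g^+\|_k&\le C(|\delta a|+\|\delta p\|_k+\eps N+|\delta t|).
\end{align*}
For $0<\kappa<1$ let $\|\delta\omega\|_*=|\delta a|+\kappa\|\delta p\|_k+\kappa^2\|\delta g\|_k$. Then
\[
\|\delta\omega^+\|_*\le C(2\kappa+3\eps\kappa^{-2})\|\delta\omega\|_*+3C|\delta t|
\le\tfrac12\|\delta\omega\|_*+3C|\delta t|,
\]
provided that we choose first $\kappa$ and then $\eps$ small. The set $\calK$ is complete for
$\|\cdot\|_*$, because H\"older bounds pass to uniform limits. For each $t$ there is therefore a
unique fixed point $\omega_t\in\calK$, and $\|\omega_t-\omega_s\|_*\le6C|t-s|$.

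\item \textit{The fixed point solves the problem:}
Let $u_t$ be the function $u$ associated with $\omega_t$. From $a^+=a$ we get $\mu=0$. By
\eqref{eq:modulus} and \eqref{eq:pplus}, $\partial_n|\nabla u_t|^2=V_t$ on $\partial D_t$, and
the integrand in \eqref{eq:R} vanishes whenever $\chi(y,s)\in D_t$.

Let $\bx\in D_t$. For small $\eps$ we have $\bx=\chi(y,z)$ with $y\in U$. By convexity,
$\{s:\rho_t(\chi(y,s))<0\}$ is an interval. It contains $z$, and hence also the minimum point
$z_*(y)$. So $R(y,\cdot)$ is constant between $z$ and $z_*(y)$, and \eqref{eq:gplus} gives
\[
R(y,z)=R(y,z_*(y))=-\Delta g(y).
\]
In view of \eqref{eq:lap}, $\Delta u_t(\bx)=0$. The regularity of $t\mapsto u_t$ follows from
\eqref{eq:w} and \eqref{eq:dw}, and \eqref{eq:expansion} follows from \eqref{eq:r} and
\eqref{eq:acancel}.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}[regularity]
The threshold for $\eps$ depends on $k$. We thus obtain any prescribed finite order of
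smoothness up to $\partial D_t$, but we do not claim a solution in $C^\infty(\overline{D_t})$.
\end{remark}

\section{Dipole approximation}\label{s:dipoles}

Let $\Omega$ be a ball centered at the origin that contains every $\overline{D_t}$, and let
$\Sigma$ be a larger concentric sphere. As in the experiments of \cite{ANV1}, we place dipoles
at points $\bx_1,\dots,\bx_{n_p}\in\Sigma$ with radial directions:
\begin{equation}\label{eq:dipoles}
\bH(\balpha)=-\sum_{i=1}^{n_p}\alpha_i\nabla\,\frac{(\bx-\bx_i)\cdot\bx_i}{|\bx_i|\,|\bx-\bx_i|^d}.
\end{equation}
We fix a sequence of such arrays, indexed by $j$, for which the largest distance from a point
of $\Sigma$ to the nearest dipole tends to zero. The residual of \eqref{eq:exact} for the
$j$-th array is measured by
\[
\calJ_j(\balpha)=\frac12\int_0^T\big\|\partial_n|\bH(\balpha(t))|^2-V_t\big\|^2_{\rL^2(\partial D_t)}\,dt .
\]
No convexity is needed in this section. The first lemma is standard.

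\begin{lemma}[density]\label{lem:density}
Let $D$ be a domain with connected boundary. Every harmonic $u\in C^\infty(\overline D)$ is a
limit in $C^2(\overline D)$ of harmonic polynomials. The gradient of every harmonic polynomial
is the limit in $C^1(\overline\Omega)$, as $j\to\infty$, of fields \eqref{eq:dipoles} of the
$j$-th array.
\end{lemma}

\begin{proof}
Extend $u$ smoothly to $\R^d$. Then $\Delta u$ vanishes to infinite order on $\overline D$. If
$\phi_\delta$ is a standard cutoff of the $\delta$-neighborhood of $D$, then
$\phi_\delta\Delta u\to0$ in $C^\infty$. Subtracting from $u$ the Newtonian potential of
$\phi_\delta\Delta u$, we may assume that $u$ is harmonic near $\overline D$. By Walsh's theorem
\cite[Section 2.6]{AG}, a function harmonic near a compact set with connected complement is a
uniform limit on that set of harmonic polynomials. We apply it to a small closed neighborhood
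of $\overline D$ and use interior estimates.

Next, a homogeneous harmonic polynomial of positive degree coincides inside $\Sigma$ with a
nonzero multiple of the double layer potential of its trace. The Riemann sums of this
potential with nodes $\bx_i$ converge in $C^2(\overline\Omega)$, and their gradients have the
form \eqref{eq:dipoles}.
\end{proof}

\begin{lemma}[approximate solvability]\label{lem:approx}
Let $D\subset\R^d$ be a domain with connected boundary and let $V\in C^\infty(\partial D)$ have
positive integral. There is $\bv\in C^\infty(\overline D)$ with $\bv\cdot\bn=V$ that is a uniform
limit on $\overline D$ of Kelvin forces $\nabla|\nabla u|^2$, with $u$ a harmonic polynomial.
\end{lemma}

\begin{proof}
For $d=2$ we take $\bv=\nabla|\bH|^2$ from Theorem~\ref{thm:2d} and apply
Lemma~\ref{lem:density} to a potential of $\bH$. For $d=3$ let $q=y_1y_2/\sqrt2$ and
$a=\frac1{2|D|}\int_{\partial D}V$. Since $\Delta|\nabla q|^2=2$, there is a harmonic $h$ with
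$\partial_nh=V-a\,\partial_n|\nabla q|^2$. We set
\begin{equation}\label{eq:v}
\bv=\nabla\big(a|\nabla q|^2+h\big).
\end{equation}
Let $h_1$ be a harmonic polynomial close to $h$ in $C^2(\overline D)$, and let $r_0(y)$ be a
polynomial with $\Delta r_0=-\frac12\partial_zh_1(\cdot,0)$. Then $r=r_0+\frac12\int_0^zh_1$ is a
harmonic polynomial with $2\partial_zr=h_1$. By \eqref{eq:ansatz}, the Kelvin force of
$u=\eps^{-1}z+\sqrt a\,q+\eps r$ tends to $\nabla(a|\nabla q|^2+h_1)$ as $\eps\to0$.
\end{proof}

\begin{theorem}[optimal tracking error]\label{thm:value}
For every moving domain with connected boundary in $\R^d$, $d=2,3$,
\[
\lim_{j\to\infty}\ \inf_{\balpha\in\rH^1(0,T)}\calJ_j(\balpha)
=\frac12\int_0^T\frac{\big(\min\{d_t|D_t|,0\}\big)^2}{|\partial D_t|}\,dt .
\]
In particular, the limit is zero if and only if $t\mapsto|D_t|$ is nondecreasing.
\end{theorem}

\begin{proof}
Let $e(t)$ denote the integrand on the right. By \eqref{eq:earnshaw}, the integral of the
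residual over $\partial D_t$ is at least $-d_t|D_t|$. The Cauchy--Schwarz inequality then gives
$\calJ_j\ge\frac12\int_0^Te$.

Conversely, fix $\eta>0$ and $t$. We apply Lemma~\ref{lem:approx} to $V_t+c$, where the constant
$c$ is slightly larger than $-\min\{d_t|D_t|,0\}/|\partial D_t|$. This yields a harmonic
polynomial $u$ with
\[
\big\|\partial_n|\nabla u|^2-V_t\big\|_{\rL^2(\partial D_t)}^2<e(t)+\eta .
\]
The inequality persists for nearby times, so finitely many polynomials serve for all of
$[0,T]$. By Lemma~\ref{lem:density}, for all large $j$ there are piecewise constant intensities
with $\calJ_j\le\frac12\int_0^T(e+2\eta)$. Their mollifications converge boundedly and almost
everywhere, so the infimum over $\rH^1(0,T)$ obeys the same bound.
\end{proof}

\begin{remark}[constraints on the intensities]
Theorem~\ref{thm:value} has neither the box constraints nor the cost of control of
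\cite{ANV1}. Multiplying $\balpha$ by $s$ multiplies the force by $s^2$. A box that contains
the origin in its interior can therefore be respected by running through the same shapes more
slowly.
\end{remark}

\section{Examples}\label{s:examples}

\subsection{Problem 1: A motion that needs a discontinuous field}

We now show that the time regularity of Theorem~\ref{thm:3d} has no planar analogue. The
reason lies in the zeros of the field, which can only be present when the field is weak.

\begin{lemma}[fields with a zero]\label{lem:zero}
If $G\in C^1(\overline\Disc)$ is holomorphic and vanishes at some $\zeta_0\in\Disc$, then
$|G|^2\le19\max_\Circ\partial_r|G|^2$ in $\overline\Disc$.
\end{lemma}

\begin{proof}
Let $\sigma=1-\overline{\zeta_0}\zeta$, so that $\re\sigma>0$ and $|\sigma|<2$. We compare $G$ with
\[
Q=\frac{\zeta-\zeta_0}\sigma\,\sigma^{1/4}\exp\Big(-\frac{\sigma^{1/2}}{4\sqrt2}\Big).
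\]
On $\Circ$ we have $e^{-1/2}|\sigma|^{1/2}\le|Q|^2\le\sqrt2$. With
$P=(1-|\zeta_0|^2)/|\sigma|^2\ge0$, we also have
\[
\partial_r\log|Q|^2=2P+\frac{1-P}4+\frac{\re(\sigma^{-1/2}-\sigma^{1/2})}{4\sqrt2}
\ge\frac18|\sigma|^{-1/2},
\]
because $\re\sigma^{-1/2}\ge|2\sigma|^{-1/2}$ and $\re\sigma^{1/2}\le\sqrt2$. Thus
$\partial_r|Q|^2\ge e^{-1/2}/8$ on $\Circ$. As $G/Q$ is holomorphic, $|G/Q|^2$ attains its
maximum $\kappa$ at a point of $\Circ$, where its radial derivative is nonnegative. At that
point $\partial_r|G|^2\ge\kappa e^{-1/2}/8$. Since $|G|^2\le\sqrt2\,\kappa$ and
$8\sqrt{2e}<19$, the assertion follows.
\end{proof}

\begin{theorem}[discontinuity in time]\label{thm:jump}
There is a moving convex domain $D_t\subset\R^2$, with $d_t|D_t|>0$ on $[0,1]$, that is not
transported exactly by any family of magnetic fields continuous on
$\{(t,\bx):t\in[0,1],\ \bx\in\overline{D_t}\}$.
\end{theorem}

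\begin{proof}
We first construct the motion and then argue by contradiction.
\begin{enumerate}[1.-]
\item \textit{The motion:}
Let $\delta=1/100$ and $\gamma=\arccos\delta\in(0,\pi/2)$. Let $\beta\ge0$ be a smooth nonzero
$2\pi$-periodic function that vanishes on $[-3,3]$. The function
\[
Z(t,\theta)=(1-t)\beta(\theta)+e^{-1/t}\big(\cos\gamma t-\cos(\theta-\sin(1/t))\big)
\]
extends smoothly to $t=0$, and its integral in $\theta$ is positive for all $t\in[0,1]$. For
$t>0$ it is negative exactly on the arc $I_t=\{|\theta-\sin(1/t)|<\gamma t\}\subset(-3,3)$.
Its only zeros are the endpoints of $I_t$, and they are simple. In polar coordinates we define
\[
D_t=\Big\{r^2<1-2\eta\int_t^1Z(s,\theta)\,ds\Big\},
\]
with $\eta>0$ so small that these domains are convex. Then $D_1=\Disc$ and
$V_t\,ds=\eta Z\,d\theta$. Suppose that a continuous family of magnetic fields satisfies
\eqref{eq:exact}, and put $G_t=\eta^{-1/2}(H_1-iH_2)$.

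\item \textit{No zeros at the final time:}
The function $G=e^{1/2}G_1$ satisfies $\partial_r|G|^2=\delta+\ell$ on $\Circ$, where
$\ell=-r\cos(\theta-\sin1)$. By \eqref{eq:earnshaw}, $\int_\Disc4|G'|^2=2\pi\delta$. Therefore
\[
\pi=\int_\Circ\ell\,\partial_r|G|^2=\int_\Disc\big(4\ell|G'|^2+\nabla\ell\cdot\nabla|G|^2\big)
\le2\pi\delta+\pi\sqrt{2\delta}\,\max|G| .
\]
If $G$ had a zero in $\Disc$, Lemma~\ref{lem:zero} would give
$1\le2\delta+\sqrt{38\delta(1+\delta)}$, which is false.

\item \textit{No zeros for $t>0$:}
If $G_t$ vanished at $\bx_0\in\partial D_t$, we would have
\[
\nabla|G_t|^2=2|G_t'(\bx_0)|^2(\bx-\bx_0)+o(|\bx-\bx_0|).
\]
On $\partial D_t$ the normal component of this vector is $o(|\bx-\bx_0|)$, whereas the zeros
of $V_t$ are simple. So $G_t$ has no boundary zeros for $t>0$. By continuity and the argument
principle, the number of zeros in $D_t$ is constant on $(0,1]$. By step 2 this number is zero.

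\item \textit{The limit $t\to0$:}
For $t>0$ the function $\log|G_t|^2$ is harmonic, so $\int_{\partial D_t}Z|G_t|^{-2}d\theta=0$.
If $M$ bounds $|G_t|$ for all $t$, we deduce that
\[
\int_{I_t}\frac{|Z|}{|G_t|^2}\,d\theta\ge\frac{1-t}{M^2}\int_0^{2\pi}\beta\,d\theta .
\]
Since $|Z|\le e^{-1/t}$ on $I_t$, the minimum of $|G_t|$ over the boundary arc with angles in
$I_t$ tends to zero with $t$. Given $\theta\in[-1,1]$, we let $t\to0$ along times with
$\sin(1/t)=\theta$. By continuity, $G_0$ vanishes at the point of $\partial D_0$ with angle
$\theta$. Hence $G_0$ vanishes on a boundary arc, and so identically. This contradicts
$V_0\not\equiv0$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Problem 2: A translating and dilating ball}

The discrete schemes of \cite{ANV1} are formulated for
$\bX(t,\widehat{\bx})=\bvarphi(t)+\psi(t)\widehat{\bx}$. Let $\hD$ be a ball, let $\bvarphi$ and
$\psi>0$ be smooth, and assume that $\sigma=\psi'/\psi>0$. The velocity of this motion is
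$\mathbf{f}=\sigma(\bx-\bx_*)$, where $\bx_*=\bvarphi-\bvarphi'/\sigma$. In the plane,
$\mathbf{f}$ is the Kelvin force of $\bH=\sqrt{\sigma/2}\,\mathrm{diag}(1,-1)(\bx-\bx_*)$.

In three dimensions $\mathbf{f}$ is never a Kelvin force. Indeed, $\nabla|\bH|^2=\mathbf{f}$
implies $4|\nabla^2\bH|^2=\Delta^2|\bH|^2=0$. So $A=\nabla\bH$ is a constant symmetric matrix
with zero trace and $2A^2=\sigma\mathbb{I}$. This is impossible, because three numbers
$\pm\sqrt{\sigma/2}$ cannot add up to zero. Nevertheless, Theorem~\ref{thm:3d} provides a field
that keeps the cloud exactly spherical along any path $\bvarphi$, however small $\psi'>0$ is.

The experiments of \cite{ANV1} use the borderline case $\psi\equiv1$,
$\bvarphi'\ne\boldsymbol{0}$. There exact transport is impossible by \eqref{eq:earnshaw}, but
the least error tends to zero by Theorem~\ref{thm:value}.

\subsection{Application: Confinement of a drug}

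Without diffusion, the concentration obeys $\partial_tc+\di(c\bF)=0$. For the transporting
field of Theorem~\ref{thm:3d}, estimate \eqref{eq:expansion} gives
\[
\di\bF=2|\nabla^2u_t|^2=\frac{d_t|D_t|}{|D_t|}+O(\eps)\quad\mbox{in }D_t.
\]
A drug spread uniformly over $D_0$ therefore occupies exactly $D_t$ at time $t$ and remains
uniform up to a factor $1+O(\eps)$. Finitely many dipoles achieve the following.

\begin{theorem}[confinement by dipoles]
Let $D_t\subset\R^d$, $d=2,3$, be a moving domain with connected boundary and $d_t|D_t|>0$ on
$[0,T]$, and let $\eta>0$. Every compact subset of $D_0$ is contained in a compact
$K\subset D_0$ with the following property. For all large $j$, the $j$-th array admits smooth
intensities whose Kelvin force has a flow $\Psi_t$ with
\[
\Psi_t(K)\subset D_t\subset\{\bx:\mathrm{dist}(\bx,\Psi_t(K))<\eta\}\qquad\forall t\in[0,T].
\]
\end{theorem}

\begin{proof}
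Let $\bv_t$ be the Kelvin force of Theorem~\ref{thm:2d}(b) if $d=2$, and the velocity
\eqref{eq:v} if $d=3$. It is measurable in $t$, bounded in $C^1(\overline{D_t})$, and has normal
component $V_t$. Its flow $\Phi_t$ thus maps $D_0$ onto $D_t$ and is uniformly bi-Lipschitz.
We take $K$ so large that $\Phi_t(K)$ is $\eta/2$-dense in $D_t$ for all $t$. The sets
$\Phi_t(K)$ stay at a uniformly positive distance from $\partial D_t$.

Fix $\delta>0$ and enumerate the harmonic polynomials with rational coefficients. By the proof
of Lemma~\ref{lem:approx}, for each $t$ there is a first one whose Kelvin force is within
$\delta$ of $\bv_t$ on $\overline{D_t}$. This choice is measurable in $t$. We keep finitely many
of the polynomials and use the zero field at the remaining times, which we may assume to have
measure less than $\delta$. Lemma~\ref{lem:density} and mollification then give, for all large
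$j$, smooth intensities with
\[
\int_0^T\big\|\nabla|\bH(\balpha(t))|^2-\bv_t\big\|_{\rL^\infty(D_t)}\,dt\le C\delta .
\]
By Gronwall's lemma, $|\Psi_t-\Phi_t|\le C\delta$ on $K$ as long as the trajectories remain in
$D_t$. For small $\delta$ they cannot reach $\partial D_t$, and both inclusions follow.
\end{proof}

\end{document}
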